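# A Limit Law for the Number of Choice Points in Cost Based Filtering of Random Knapsack Problems

Claude

*Autonomous unpublished manuscript*

**Abstract**

We determine how many choice points cost based filtering leaves on uncorrelated and weakly correlated random Knapsack Problems with $n$ items and real coefficients. The search is given the optimal value and has to prove optimality. Suppose that it branches in input order and establishes relaxed consistency in every node, using one of the classical bounds $U_1,U_2,U_3$. Then the number of choice points, divided by $n/\ln n$, converges in distribution. The limit is an exponential variable, common to the three bounds, times an explicit functional of a Poisson process. In the limit, each step to a stronger bound saves a random factor that is finite and strictly greater than one. Without filtering, the same search needs order $n^2/\ln^2 n$ choice points. With filtering and branching on the heaviest item, $O(n/\ln^2 n)$ suffice, and no choice of branching variables gets below $n/(\ln n)^{2+\varepsilon}$. All orders of growth hold in probability.

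**Keywords:** constraint programming, cost based filtering, relaxed consistency, random knapsack problems, search tree size.

## 1 Introduction

A propagation routine is judged by the time it spends in a choice point and by the number of choice points it leaves. For knapsack constraints, the analysis has concentrated on the first quantity. Fahle and Sellmann [9] introduced relaxed consistency. They showed that, after sorting, a filtering pass takes linear time for the Dantzig bound $U_1$ and the Martello–Toth bound $U_2$, and time $O(n\log n)$ for the stronger bound $U_3$. Katriel et al. [12] gave an incremental version that is faster in expectation on several input distributions.

The second quantity is studied in [9] by experiment. On random instances, $U_2$ leaves noticeably fewer choice points than $U_1$. Tables cannot tell whether such an advantage grows, persists or fades with the problem size. We show that it persists without growing, by determining the joint limit distribution of the three tree sizes.

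### 1.1 Random Knapsack Problems

We use the real valued versions of the two test classes in [9].

**Definition 1.1** *The Knapsack Problem (KP) is to maximize $p^Tx$ subject to $w^Tx\le C$, $x\in\{0,1\}^n$. In a random KP, the pairs $(w_i,p_i)$ are independent, $w_i$ is uniform in $[0,1]$, and $C=\frac12\sum_i w_i$. Given $w_i$, the profit $p_i$ is uniform*

- *in $[0,1]$ (uncorrelated class), or*
- *in $[\max(0,w_i-0.1),\,w_i+0.1]$ (weakly correlated class).*

As in the experiments of [9], the lower bound $B$ is set to the optimal value. In every node, filtering is repeated until nothing changes. A node that does not fail is a *choice point*, and the search branches on one of its free variables. We write $T(U)$ for the number of choice points when bound $U$ is used and the free variable of smallest index is chosen.

We write $X_n=O_P(a_n)$ if $X_n/a_n$ is tight, and $X_n=\Theta_P(a_n)$ if $a_n/X_n$ is tight as well. "With high probability" means with probability tending to 1.

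### 1.2 Results

For both classes we prove that
$$\frac{\ln n}{n}\,\bigl(T(U_1),T(U_2),T(U_3)\bigr)\ \longrightarrow\ \kappa\,\mathcal E\cdot(Y_1,Y_2,Y_3)$$
in distribution. Here $\kappa$ is an explicit constant, $\mathcal E$ is exponential with mean 1 and independent of the $Y_l$, and $0<Y_3<Y_2<Y_1<\infty$ almost surely. Table 1 compares this with other ways to organize the search.

| Propagation | Branching variable | Choice points | see |
|---|---|---|---|
| pruning by $U_1$ only | input order | $\Theta_P(n^2/\ln^2n)$ | Theorem 4.1 |
| $U_1$, $U_2$ or $U_3$ filtering | input order | $\Theta_P(n/\ln n)$, limit law | Theorem 3.5 |
| $U_1$, $U_2$ or $U_3$ filtering | heaviest first | $O_P(n/\ln^2n)$ | Theorem 4.2 |
| at most $U_3$ filtering | arbitrary | at least $n/(\ln n)^{2+\varepsilon}$ | Theorem 4.3 |

Table 1: Proving optimality for the random KPs of Definition 1.1.

### 1.3 Choice Points vs. Earlier Average Case Results

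Lueker [13] bounded the expected integrality gap of uncorrelated instances by $O(\log^2n/n)$. Goldberg and Marchetti-Spaccamela [11] used this to obtain an enumeration algorithm that is polynomial with probability close to one. Beier and Vöcking [2] reached expected time $n\,\mathrm{polylog}\,n$ by dynamic programming on a core in the sense of [1]. Their method relies on dominance and says nothing about search trees.

Closest to our subject are Dey, Dubey and Molinaro [7] and Borst et al. [5]. They bound branch and bound trees for random binary programs by counting points of small reduced cost. For KP this gives polynomial upper bounds with unspecified constants in the exponent, which cannot separate one filtering method from another.

We also count points of small reduced cost. The new observation is that a single local density of such points governs both the optimal value and the size of the tree. That density fluctuates strongly between instances, but it cancels out. Three of our tools are borrowed. The product measure in Section 3.1 is the usual device for random partitions [10]. The moment method in Section 3.2, including the treatment of linearly dependent tuples, follows work on number partitioning [4]. Bounding a tree from below by points of which each node can discard only few is classical, see e.g. [6].

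Section 2 collects facts on the bounds and describes the core of a random instance. The limit law is derived in Section 3. Section 4 treats other search strategies, and Section 5 concludes.

## 2 Preliminaries

### 2.1 Upper Bounds and Relaxed Consistency

A *domain* $D$ is a subcube of $\{0,1\}^n$. Let $U_1(D)$ be the value of the linear relaxation over $D$, or $-\infty$ if it is infeasible. The *critical item* $s$ of $D$ is the first free item that does not fit when free items are added by decreasing efficiency $e_i=p_i/w_i$. Let $e^-$ and $e^+$ be the efficiencies of the free items just before and after $s$, and put $L(D,\mu)=\max_{x\in D}\,(p^Tx+\mu(C-w^Tx))$. Without rounding, the bounds of [9, 14] are
$$U_2(D)=\max\{L(D[x_s=0],e^+),\ L(D[x_s=1],e^-)\},\qquad U_3(D)=\max_{b\in\{0,1\}}U_1(D[x_s=b]).$$
If $s$ has no successor, then $e^+=0$. If it has no predecessor, the second term of $U_2$ is $-\infty$. If $D$ is infeasible or all its items fit, the three bounds coincide. We always have $U_3\le U_2\le U_1$.

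Following [9], $D$ is *relaxed $U$-consistent* if $U(D[x_i=b])>B$ for every variable $i$ and every value $b$ left to it. Filtering removes values that violate this condition.

We need to know that $D'\subseteq D$ implies $U(D')\le U(D)$ for each of the three bounds. We may assume that $D'$ is feasible and that $D$ has a critical item $s$.

- If $s$ is not critical for $D'$, then $x_s$ is integral in the greedy solution of the relaxation over $D'$. Hence $U(D')\le U_1(D')\le U_3(D)\le U(D)$.
- If $s$ is critical for $D'$, the claim is clear for $U_1$ and $U_3$. For $U_2$, note that $L(D'[x_s=b],\mu)$ does not decrease when $\mu$ moves from the efficiency of the relevant neighbor in $D'$ towards $e_s$. So we may replace the multipliers of $D'$ by those of $D$, and then enlarge $D'$ to $D$.

Consequently, filtering never removes a value of a relaxed $U$-consistent subdomain. In whatever order it proceeds, it ends in the largest such subdomain, the *closure* of $D$, or fails if there is none.

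Now fix an order of the variables. For an assignment $y$ to the variables before $k$, let $D_y$ be the corresponding domain. A choice point that branches on $k$ has fixed the earlier variables to some $y$, and its domain is the closure of $D_y$. Conversely, suppose $k$ is free in that closure. Following $y$ from the root never removes a value of the closure, so we reach a node that branches on $k$. Thus we have

**Lemma 2.1** *For a fixed variable order and $U\in\{U_1,U_2,U_3\}$, the choice points correspond one to one to the pairs $(k,y)$ for which $k$ is free in the closure of $D_y$.*

We call $k$ the *level* of the choice point.

### 2.2 Flips and Losses

From now on, $s$ is the critical item of the root and $\lambda=e_s$. The greedy solution packs the items that are more efficient than $s$ and leaves capacity $\bar c\in[0,w_s)$.

In both classes, the density of $(w,p)$ on its support is a function $f(w)$ of the weight alone, with $1\le f\le 10$. Let $\nu=\int_0^1f$, and let $\lambda_0$ be the zero of $h(\lambda)=\mathbf E[w\,\mathrm{sign}(\lambda w-p)]$. For uncorrelated instances, $\nu=1$ and $\lambda_0=3/4$. For weakly correlated ones, $\nu=4.5+\ln2$ and $1<\lambda_0<1.05$. We set
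$$m=\frac{6}{\pi^2}\ln n,\qquad \theta=\frac{2\nu n}{m},\qquad \Lambda=\lambda\theta,\qquad \kappa=\frac{\pi^2\nu\lambda_0}{3}.$$

To *flip* an item is to change its greedy value. Flipping $i$ changes the total weight by $a_i=\pm w_i$, and we call $\rho_i=\theta|p_i-\lambda w_i|$ its *cost*. For a set $S$, let $A(S)=\sum_{i\in S}a_i$ and $R(S)=\sum_{i\in S}\rho_i$. If $x\in[0,1]^n$ flips the fraction $z_i$ of item $i$, its *loss* relative to the root bound is
$$\theta\,(U_1-p^Tx)=\sum_i\rho_iz_i+\Lambda\delta,\qquad\text{where }\ \delta=\bar c-\sum_ia_iz_i. \tag{1}$$
The point is feasible iff its *slack* $\delta$ is non-negative.

Let $G$ be the least loss of a feasible 0-1 point. Then $U_1(D)>B$ iff the relaxation over $D$ contains a feasible point of loss less than $G$. The *core* consists of the items $i\ne s$ with $\rho_i\le m$. If $G<m$, filtering at the root fixes all items outside the core, except possibly $s$, to their greedy values.

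Finally, we give the items independent uniform *positions* $u_i\in[0,m]$ and branch by decreasing position. As the items are exchangeable, this does not change the joint law of the $T(U)$.

### 2.3 The Core of a Random Instance

We use the following local limit theorem [3, Theorem 1.1]. Let $X_1,\dots,X_N$ be independent and identically distributed, with mean 0, variance 1 and density at most $M$. Then the density of $\sum X_i/\sqrt N$ differs from the standard normal density by $O(M^2\,\mathbf E|X_1|^3/\sqrt N)$, uniformly. In particular, the density of $\sum X_i$ is $O(N^{-1/2})$.

An item of weight $w$ and efficiency $\lambda$ is critical and leaves capacity $\bar c\in[0,w)$ iff $2\bar c=w+\sum_j w_j\,\mathrm{sign}(\lambda w_j-p_j)$, summed over the other items. For fixed $\lambda$, take the unconditional law of the core of $n-1$ items as reference measure. Then $(\lambda,w_s,\bar c,\text{core})$ has the density
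$$2n\,wf(w)\;q\bigl(2\bar c-w-A(\text{core})\bigr)\qquad(0\le\bar c<w)$$
for $\lambda$ near $\lambda_0$, where $q$ is the density of the signed weight sum of the items outside the core.

Put $\lambda=\lambda_0+\zeta/\sqrt n$ with $\zeta$ fixed, and let $\varphi(a)=f(|a|)/(2\nu)$ on $[-1,1]$. An item enters the core with data $(u,\rho,a)$ with density $\varphi(a)/n$, except possibly where $|a|\le2m/\theta$. So the reference measure is within $o(1)$ of a Poisson process in total variation. In particular, it has at most $2m^2$ points with high probability.

The other signed weights have bounded density, mean $(h'(\lambda_0)\zeta+o(1))/\sqrt n$ and variance $1/3+o(1)$. By the local limit theorem, the density in terms of $\zeta$ tends to $2wf(w)\,q_0(h'(\lambda_0)\zeta)$, where $q_0$ is the $N(0,1/3)$ density. This limit does not involve the core. It integrates to 1, because $h'(\lambda_0)=2\int w^2f(w)\,dw$. Scheffé's lemma gives

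**Lemma 2.2** *Up to an error $o(1)$ in total variation, the core and the critical item can be generated from the following independent data, which do not depend on $n$.*

1. *A Poisson process $\Pi$ of points $(u,\rho,a)\in(0,\infty)^2\times[-1,1]$ with intensity $du\,d\rho\,\varphi(a)\,da$. The core consists of the points with $u,\rho\le m$.*
2. *A normal variable $\zeta$, with $\lambda=\lambda_0+\zeta/\sqrt n$. Hence $\Lambda\sim\kappa n/\ln n$.*
3. *A pair $(w_s,\bar c)$ that has a density, and a uniform variable $u_s/m\in[0,1]$.*

## 3 The Number of Choice Points

We work in the model of Lemma 2.2. Until $G<m$ has been shown, $G$ refers to the core together with $s$. We condition on all data except the signed weights that are said to be random. The statements hold for almost every outcome of the conditioning, and implied constants may depend on it. The letter $\beta$ denotes various positive constants.

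### 3.1 Counting Flip Sets

Let $I_u$ be the set of core items with position greater than $u$. By the strong law of large numbers, the measures $m^{-1}\sum_{i\in I_0}e^{-\rho_i/4}\delta_{\rho_i}$ converge weakly to $e^{-x/4}dx$. Hence
$$\frac1m\sum_{i\in I_0}H_n(\rho_i)\to\int_0^\infty H(x)\,dx \tag{2}$$
whenever continuous functions $H_n=O(e^{-x/3})$ converge locally uniformly to $H$. The same holds for $I_K$ with $K$ fixed, and with a factor $\frac12$ for $I_{m/2}$.

Let $\psi(x)=1/(1+e^x)$ and $v=\int_0^\infty x^2\psi(1-\psi)\,dx$. For $\tau\in[\frac12,2]$, define
$$Z_u(\tau)=\prod_{i\in I_0\setminus I_u}(1+e^{-\tau\rho_i}),\qquad \gamma=\sum_{i\in I_0}\rho_i\psi(\tau\rho_i).$$
The function $\ln Z_m(\tau)+\tau\gamma$ is continuous and decreasing in $\tau$, and by (2) it is asymptotic to $m\pi^2/(6\tau)$. Also $\ln\Lambda\sim m\pi^2/6$. So we can fix $\tau=\tau_n\to1$ such that $Z_m(\tau)e^{\tau\gamma}=\sqrt{2\pi v}\,\Lambda m$. Then $\gamma/m\to\pi^2/12<1$.

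Let $Q_u$ be the law of a subset of $I_u$ that contains each $i$ independently with probability $\psi_i=\psi(\tau\rho_i)$. Since $Q_u(S)=e^{-\tau R(S)}Z_u(\tau)/Z_m(\tau)$, every function $F$ satisfies
$$\sum_{S\subseteq I_u}F(S)=\frac{\sqrt{2\pi v}\,\Lambda m}{Z_u(\tau)}\;\mathbf E_{Q_u}\bigl[e^{\tau(R(S)-\gamma)}F(S)\bigr]. \tag{3}$$

Let $u\le m/2$ and $|t|\le M$ with $M$ fixed. The characteristic function of $R(S)$ under $Q_u$ has modulus at most
$$\exp\Bigl(-\sum_{i\in I_u}\psi_i(1-\psi_i)(1-\cos t\rho_i)\Bigr)\le e^{-\beta mt^2},$$
as the items with $\rho_i\in[\frac1{2M},\frac1M]$ show. By Esseen's concentration inequality, every unit interval has probability $O(m^{-1/2})$.

For fixed $u=K$, the sum $R(S)$ has mean $\gamma-O(1)$ and variance $(v+o(1))m$, and Lyapunov's condition holds by (2). The bound above provides the domination needed in the Fourier proof of the non-lattice local limit theorem [8, Section 3.5]. Hence, for every bounded interval $J$,
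$$\sqrt{2\pi vm}\;Q_K\bigl(R(S)-\gamma\in J\bigr)\to|J|. \tag{4}$$

Now let the $a_i$, $i\in I_u$, be random. For $S\neq\emptyset$, the density of $A(S)$ is $O(|S|^{-1/2})$. If $u\le m/2$, then $|S|\ge\beta m$ except with $Q_u$-probability $e^{-\beta m}$. So the probability that $S\ne\emptyset$, $R(S)$ lies in a given unit interval and $A(S)\in W$ is $O(|W|/m)$. If $u>m/2$, this probability is $O(|W|)=O(u|W|/m)$. Inserting both estimates into (3), we obtain

**Lemma 3.1** *Fix $y_0\in\mathbb R$. Uniformly in $u\in[0,m]$, $j\ge1$ and measurable $W\subseteq\mathbb R$, the expected number of non-empty $S\subseteq I_u$ with $\gamma+y_0-R(S)\in[j-1,j]$ and $A(S)\in W$ is*
$$O\bigl(\Lambda\,(1+u)\,|W|\,e^{-j/2}/Z_u(2)\bigr).$$

### 3.2 Joint Moments

In Sections 3.2 to 3.4, $K\ge0$ is fixed and the $a_i$, $i\in I_K$, are random. We put
$$Z_u=\prod_{i\in\Pi,\ u_i\le u}(1+e^{-\rho_i}),$$
so that $Z_K(\tau)\to Z_K<\infty$.

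Call a sequence of functions $F=F_n:\mathbb R^2\to[0,\Lambda]$ *admissible* if the supports lie in one compact set and $\int F_n(y,a)\,da$ converges uniformly to a Riemann integrable function $\bar F(y)$. We abbreviate $F(S)=F(R(S)-\gamma,A(S))$ and set
$$X(F)=\frac1\Lambda\sum_{S\subseteq I_K}F(S),\qquad\langle F\rangle=\frac1{Z_K}\int\bar F(y)e^y\,dy.$$
For admissible $F_1,\dots,F_k$, we evaluate $\Lambda^{-k}\,\mathbf E\sum\prod_jF_j(S_j)$, where the sum runs over tuples of distinct sets. Only non-empty sets contribute, as $\gamma\to\infty$.

A tuple $(S_1,\dots,S_k)$ assigns a membership pattern in $\{0,1\}^k$ to each item. Under $Q_K^k$, a pattern with $l\ge1$ ones occurs $(1+o(1))\,m\int\psi^l(1-\psi)^{k-l}$ times on average. Call the tuple *typical* if the counts of all non-zero patterns are within $m^{2/3}$ of their means. The sets of a typical tuple are distinct. By Bernstein's inequality, the other tuples have probability $O(e^{-\beta m^{1/3}})$.

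*Typical tuples.* Split $A(S_j)$ into the sum over the items that lie in $S_j$ only and the sum over its shared items. The first parts are independent of each other and of the second parts, and they obey the local limit theorem. The second parts jointly obey the central limit theorem.

Hence $m^{k/2}$ times the joint density of the $A(S_j)$ converges, uniformly on compact sets and over typical tuples. The limit is the density at 0 of a centered normal vector with variances $\sigma^2\int\psi$ and covariances $\sigma^2\int\psi^2$, where $\sigma^2=\int a^2\varphi$.

Since $\int\psi-\int\psi^2=\frac12$, this value equals $\mathbf E\,\Xi^k$, where $\Xi$ is the $N(0,\sigma^2/2)$ density evaluated at a random point with law $N(0,\sigma^2\int\psi^2)$. The variable $\Xi$ is positive and bounded. By (3) and (4), the typical tuples contribute $\mathbf E\,\Xi^k\prod_j\langle F_j\rangle+o(1)$.

*Other tuples.* Choose $r$ of the sets whose indicator vectors form a basis of the span of all $k$. We claim that this $r$-tuple is not typical. For $r=k$ this is the assumption. For $r<k$, suppose it were typical, so that all non-zero patterns occur. A 0-1 vector in the span then has coefficients in $\{0,1\}$, at most one of them non-zero. This contradicts the fact that the $k$ sets are distinct and non-empty.

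The span of a basis contains at most $2^r$ 0-1 vectors. We bound the $k-r$ remaining factors by $\Lambda$. The joint density of the $r$ weight sums is at most $(\sup\varphi)^r$, because the basis has a non-singular integer $r\times r$ minor. By (3), these tuples contribute $O(m^ke^{-\beta m^{1/3}})=o(1)$.

To express the result conveniently, let $F_0$ be the indicator of the unit square and $\Xi_n=X(F_0)/\langle F_0\rangle$. If $\sup F=o(\Lambda)$, the diagonal terms of $\mathbf E(X(F)-\Xi_n\langle F\rangle)^2$ vanish in the limit, and the others cancel. We have shown

**Lemma 3.2** *For admissible $F_1,\dots,F_k$,*
$$\Lambda^{-k}\,\mathbf E\sum_{S_1,\dots,S_k\ \mathrm{distinct}}\ \prod_jF_j(S_j)\ \to\ \mathbf E\,\Xi^k\prod_j\langle F_j\rangle.$$
*If $F$ is admissible and $\sup F=o(\Lambda)$, then $X(F)=\Xi_n\langle F\rangle+o_P(1)$.*

### 3.3 Locating the Optimum

Let $S'$ range over the finite subsets of $\{s\}\cup\{i\in\Pi\mid u_i\le K\}$. We have $\sum_{S'}e^{-\alpha R(S')}<\infty$ for every $\alpha>0$, and the sum is $2Z_K$ for $\alpha=1$. By (1), a set $S\subseteq I_K$ extends to a solution of loss at most $\gamma+y<m$ iff $A(S)\in W(\gamma+y-R(S))$, where
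$$W(g)=\bigcup_{R(S')\le g}\Bigl[\bar c-A(S')-\frac{g-R(S')}{\Lambda},\ \bar c-A(S')\Bigr].$$
Let $\omega(g)=\sum_{S'}(g-R(S'))^+=O(e^{g/4})$. Then $\Lambda|W(g)|\le\omega(g)$. Equality holds for bounded $g$ and large $n$, since the $A(S')$ are distinct. Moreover, $\int_0^\infty\omega(g)e^{-g}dg=2Z_K$.

Let $N$ count the extendable sets with $\gamma+y-R(S)\le M$. Then $N=X(F)$, where $F$ is $\Lambda$ times an indicator function. It is admissible, and
$$\langle F\rangle=\frac{e^y}{Z_K}\int_0^M\omega(g)e^{-g}dg\ \to\ 2e^y\qquad(M\to\infty).$$
Lemma 3.2 gives
$$\mathbf E\bigl[\Xi_n^l\,N(N-1)\cdots(N-k+1)\bigr]\to\mathbf E\,\Xi^{l+k}\langle F\rangle^k,$$
because terms with coinciding sets are $O(1/\Lambda)$. By the method of moments, $(\Xi_n,N)$ converges in law to $\Xi$ together with a variable that, given $\Xi$, is Poisson with mean $\Xi\langle F\rangle$.

Next we remove the truncation. By Lemma 3.1, the expected number of non-empty extendable sets with $\gamma+y-R(S)>M$ is $O(e^{-M/4})$.

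For the empty set, recall that $\bar c$ has a density. The Borel–Cantelli lemma gives $|\bar c-A(S')|\ge\beta e^{-R(S')/2}$ for all $S'$. As $\Lambda e^{-m/2}/m\to\infty$, no $S'$ alone has loss below $m$ for large $n$.

Letting $M\to\infty$, we find
$$\mathbf P(\Xi_n\le x,\ G>\gamma+y)\to\mathbf E\bigl[\mathbf 1\{\Xi\le x\}\exp(-2\Xi e^y)\bigr].$$
So $G-\gamma$ is tight, and $\mathcal E_n=2\Xi_ne^{G-\gamma}$ is asymptotically exponential with mean 1.

We can now count flip sets relative to $G$ instead of $\gamma$. Let $t$ be Riemann integrable with bounded support. On a sufficiently fine fixed grid, all bounded translates of $t$ are enclosed between step functions whose integrals differ by arbitrarily little. We apply the second part of Lemma 3.2 to the finitely many grid boxes and substitute $g=G-\gamma-y$. This proves

**Lemma 3.3** *The sequence $G-\gamma$ is tight, so $G<m$ with high probability. The variable $\mathcal E_n$ converges in law to an exponential variable of mean 1. For every fixed $c_0$ and every Riemann integrable $t$ of bounded support,*
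$$\frac1\Lambda\sum_{S\subseteq I_K}t\bigl(G-R(S),\,c_0-A(S)\bigr)=\frac{\mathcal E_n}{2Z_K}\iint t(g,c)\,e^{-g}\,dg\,dc+o_P(1).$$

This is the cancellation announced in Section 1.3: $\gamma$ and $\Xi_n$ enter only through $\mathcal E_n$.

### 3.4 The Last Levels of the Tree

Take $k\in\Pi$ and an assignment to the earlier variables. It leaves a loss budget $g$ and a residual capacity $c$, measured from the greedy values of the remaining items. Filtering at once fixes those with $\rho_i\ge g$. What is left is the *residual problem* on the finitely many items with $u_i\le u_k$ and $\rho_i<g$. They have weights $|a_i|$ and scaled efficiencies $\Lambda-\rho_i/a_i$.

The efficiency order does not depend on $\Lambda$. On any subdomain, the loss belonging to $U_1$, $U_2$ or $U_3$ is a minimum of at most two terms. Each term is of one of three kinds:

- infinite;
- piecewise linear in $c$ and independent of $\Lambda$;
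- at least $\Lambda$ times the distance from $c$ to a subset sum of the $a_i$.

Let $g\le M$, and let $c$ keep a distance $\varepsilon$ from these finitely many subset sums. For large $\Lambda$, the closure then does not depend on $\Lambda$, and it is constant on the cells of a finite arrangement of lines in the $(g,c)$-plane.

**Definition 3.4** *For $l\in\{1,2,3\}$ and $k\in\Pi$, let $\Omega^l_k$ be the set of pairs $(g,c)$ such that, for all large $\Lambda$, item $k$ is free in the $U_l$-closure of the residual problem. Let*
$$Y_l=\sum_{k\in\Pi}\frac1{Z_{u_k}}\iint_{\Omega^l_k}e^{-g}\,dg\,dc,$$
*and let $Y_l^K$ be the part of this sum with $u_k\le K$.*

For large $n$ we have $u_s>K$. By Lemma 2.1, the number of choice points with $u_k\le K$ is
$$T^K(U_l)=\sum_{b\in\{0,1\}}\ \sum_{S\subseteq I_K}t_\Lambda\bigl(G-R(S),\ \bar c-bw_s-A(S)\bigr).$$
Here $t_\Lambda(g,c)$ counts the pairs $(k,S')$ such that $u_k\le K$, the set $S'$ consists of items with positions in $(u_k,K]$, and $k$ stays free with budget $g-R(S')$ and capacity $c-A(S')$.

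Each such pair has $R(S'\cup\{k\})<g$ and is determined by this union. So $t_\Lambda(g,c)=O(e^{g/8})$, and $t_\Lambda$ vanishes unless $|c|=O(e^{g/8})$. On the event $G\le\gamma+y_0$, Lemma 3.1 shows that the non-empty sets with $G-R(S)>M$ contribute $O(\Lambda e^{-M/4})$ in expectation. The empty set contributes $O(e^{m/8})=o(\Lambda)$.

For $g\le M$ and large $\Lambda$, the function $t_\Lambda$ agrees with a Riemann integrable limit $t$ outside strips of arbitrarily small area. Hence Lemma 3.3 applies. For each $k$, the sum of $e^{-R(S')}$ over all $S'$ is $Z_K/Z_{u_k}$, so $\iint te^{-g}=Z_KY_l^K$. Letting $M\to\infty$ gives
$$T^K(U_l)/\Lambda=\mathcal E_nY_l^K+o_P(1),\qquad l=1,2,3. \tag{5}$$
The $Y_l^K$ are fixed by our conditioning, and the limit law of $\mathcal E_n$ does not depend on it. So the two factors are independent in the limit.

### 3.5 The Earlier Levels

Consider a level with position $u$, and an assignment to the earlier variables that is not pruned by $U_1$. Let $S\subseteq I_u$ be its flips other than $s$, and let $g=G-R(S)$. Write $N_u(g)$ for the number of points of $\Pi$ with position at most $u$ and cost at most $g$.

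Some fractional completion has loss below $G$. By (1), its slack is less than $g/\Lambda$, and the remaining items with $\rho_i\ge g$ satisfy $\sum z_i<1$. Therefore
$$|A(S)|\le N_u(g)+3. \tag{6}$$

Assume $G\le\gamma+y_0$ and group the sets by the index $j$ of Lemma 3.1, so that $g\le j$. The expected number of such assignments with $S\neq\emptyset$ is $O(\Lambda\,\alpha_u(j))$, where
$$\alpha_u(j)=(1+u)\,(N_u(j)+3)\,e^{-j/2}\,(1+e^{-2})^{-N_u(1)}. \tag{7}$$
The Poisson generating function gives $\mathbf E\,\alpha_u(j)=O(je^{-j/2}e^{-\beta u})$. The same bound holds after adding one point to $\Pi$, and for the supremum over a unit interval of positions.

With filtering, a choice point of level $k$ also requires $\rho_k<g\le j$. By the Mecke formula,
$$\mathbf E\sum_{k\in\Pi}\ \sum_{j>\rho_k}\alpha_{u_k}(j)=O\Bigl(\sum_jj^2e^{-j/2}\int_0^\infty e^{-\beta u}du\Bigr)<\infty. \tag{8}$$
So the part of this double sum with $u_k>K$ tends to zero as $K\to\infty$. Level $s$ contributes $o_P(\Lambda)$ since $u_s\to\infty$, and the case $S=\emptyset$ contributes $O_P(m^2)$.

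As $G-\gamma$ is tight, we get for every $\varepsilon>0$
$$\lim_{K\to\infty}\limsup_{n\to\infty}\ \mathbf P\bigl(T(U_l)-T^K(U_l)>\varepsilon\Lambda\bigr)=0. \tag{9}$$
Since $\Omega_k^l\subseteq\{g>\rho_k,\ |c|\le N_{u_k}(g)\}$, the estimate (8) also shows $Y_l<\infty$.

### 3.6 Comparing the Bounds

Clearly $\Omega_k^3\subseteq\Omega_k^2\subseteq\Omega_k^1$. It remains to show that $Y_3$ is positive and that the three limits differ.

*Positivity.* Choose a finite set $J\subset\Pi$ with positions at most 1 and total weight at least 5. Leave only $J$ free and the other remaining items unflipped. Suppose that the capacity available for $J$ lies in $[2,3]$ and that $R(J)<g<R(J)+1$. These conditions describe a unit box of pairs $(g,c)$.

Any assignment to two variables of $J$ extends to a fractional point with zero slack and loss at most $R(J)$. So this domain is relaxed $U_3$-consistent. The box therefore lies in $\Omega^3_k$ for the first item $k$ of $J$, and $Y_3>0$.

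In the next two examples all $a_i$ are positive, and weights and capacities are given in units of $1/4$.

*$U_1$ against $U_2$.* Take three items of weight 1 with costs $1,2,3$, and let $c=1.5$. The $U_1$-losses for the values 0 and 1 are $(3.5,\,2)$, $(2.5,\,2.5)$ and $(2,\,3.5)$. The $U_2$-loss for excluding the first item is 4. For $3.5<g<4$, this item is free under $U_1$ but not under $U_2$.

*$U_2$ against $U_3$.* Take four items with (weight, cost) equal to $(2,2),(1,2),(1,3),(1,4)$ and an item $k$ with $(1,12)$. Let $c=2.5$. For $x_k=1$, the heavy item is critical. The $U_2$-loss is $12+1.5\cdot2=15$, and the $U_3$-loss is $12+2+1.5=15.5$.

After fixing any other single value, one branch on the critical item can be filled exactly without $k$. If the heavy item was excluded, it is the branch that includes the critical item. Otherwise it is the branch that excludes it. So all other losses are at most 11. For $15<g<15.5$, item $k$ is free under $U_2$ but not under $U_3$.

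Both examples survive small perturbations, and they survive scaling $g$ and all costs by a common factor $t$. Consider the event that the points of $\Pi$ in $[0,1/t]\times[0,16t]$ form such a scaled example, with the distinguished item first. Its probability is positive and does not depend on $t$.

For $t=2^{j^2}$, $j=1,2,\dots$, the overlaps of these rectangles have summable areas, so all but finitely many overlaps contain no point. The remaining parts are disjoint and hence independent. Thus both examples occur almost surely.

Letting first $n$ and then $K$ tend to infinity in (5) and (9), we arrive at

**Theorem 3.5** *Consider either class of Definition 1.1, with $B$ equal to the optimal value, relaxed consistency established in every node, and branching in input order. Then*
$$\frac{\ln n}{n}\,\bigl(T(U_1),T(U_2),T(U_3)\bigr)\ \longrightarrow\ \kappa\,\mathcal E\cdot(Y_1,Y_2,Y_3)$$
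*in distribution, where $\mathcal E$ is exponential with mean 1 and independent of $(Y_1,Y_2,Y_3)$. Almost surely, $0<Y_3<Y_2<Y_1<\infty$. For uncorrelated instances, $\kappa=\pi^2/4$.*

The exponential factor drops out when two bounds are run on the same instance:

**Corollary 3.6** *Under the same assumptions, $T(U_2)/T(U_1)$ and $T(U_3)/T(U_2)$ converge in distribution to variables that lie strictly between 0 and 1 almost surely.*

## 4 Other Search Strategies

Throughout this section, the instances are those of Definition 1.1 and $B$ is the optimal value.

### 4.1 Pruning without Filtering

Suppose the search only prunes nodes with $U_1\le B$. Every item is then a level, including those outside the core. With high probability, each unit interval of positions holds between $n/(2m)$ and $2n/m$ levels.

The estimates (6) and (7) did not use filtering. Summing them over all levels bounds the number of choice points by $2n+O_P(\Lambda n/m)$.

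For the converse, apply Lemma 3.3 with $K=2$ to the box from the positivity argument in Section 3.6. It yields $\Theta_P(\Lambda)$ sets $S\subseteq I_2$ that have a fractional completion of loss below $G$ using only items with positions at most 1. Each of them gives a choice point on every level with position in $(1,2]$. This proves

**Theorem 4.1** *With pruning by $U_1$, no filtering, and branching in input order, the number of choice points is $\Theta_P(n^2/\ln^2n)$.*

In order of magnitude, filtering thus replaces the size of this tree by its square root.

### 4.2 Branching on the Heaviest Item

The propagation algorithm of [9] already sorts the items by weight. We show that it pays to branch in this order.

Redefine the positions as $u_i=m\int_{-w_i}^{w_i}\varphi$. Then $w_i=O(u_i/m)$. The pairs $(u_i,\rho_i)$ of the core again form a Poisson process of unit intensity on $[0,m]^2$, so (2) and (3) remain available. Neither $G$ nor $\gamma$ depends on positions, so $G-\gamma$ is still tight. Assume $G\le\gamma+y_0$.

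By (3), the number of sets $S\subseteq I_{m/2}$ with $R(S)\le\gamma+y_0$ is $O(\Lambda e^{-\beta m})$. The $O_P(m^2)$ levels with $u>m/2$ are therefore negligible.

For $u\le m/2$, condition on the items outside $I_{m/2}$ and on the costs of the items in $I_{m/2}$. The signed weights of the latter are still independent, with a fixed bounded symmetric density. Under $Q_u$, at least $\beta m$ of them lie in $S$, except with probability $e^{-\beta m}$. So the proof of Lemma 3.1 goes through with $|W|+e^{-\beta m}$ in place of $|W|$.

At level $k$, no remaining item is heavier than $k$. The argument for (6) now gives
$$|\bar c-bw_s-A(S)|\le w_k\,(N_{u_k}(g)+2)+g/\Lambda\qquad\text{for some }b\in\{0,1\}.$$
This improves (7) by a factor $O((1+u_k)/m)$. The sum (8) remains finite with the additional factor $1+u_k$, and so does the term for level $s$. We obtain $O_P(\Lambda/m)$ choice points, that is

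**Theorem 4.2** *If relaxed $U_1$-, $U_2$- or $U_3$-consistency is established in every node and the search branches on the heaviest free item, the number of choice points is $O_P(n/\ln^2n)$.*

### 4.3 A Lower Bound for Arbitrary Branching

Now let the search choose its branching variables with full knowledge of the instance. In each node it may perform any sequence of *steps*. A step removes a value $b$ of a free variable $i$ with $U_3(D[x_i=b])\le B$. This covers filtering by every weaker bound.

By monotonicity, a failing node may continue with steps until a single point is left. So every 0-1 point is discarded by a step or is the last point of a leaf. We exhibit many points of which each node discards only few.

*Witnesses.* Fix a small $\varepsilon>0$ and let $\eta=m^{-1-4\varepsilon}$. Call an item *cheap* if $\rho_i\le m^\varepsilon$. With high probability, the following hold.

- There are at most $2m^{1+\varepsilon}$ cheap items.
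- Each has weight at least $m^{-1-2\varepsilon}$. Hence $w_i>\eta$ and $\eta\rho_i/w_i\le\frac12$.
- No interval of length $\eta$ contains more than $q$ cheap weights, for a constant $q=q(\varepsilon)$. Indeed, the expected number of $q$-tuples of cheap core items in a common interval is $O(m^{(1+\varepsilon)q}\eta^{q-1})$, which is $o(1)$ for large $q$.

A *witness* is a 0-1 point that flips only cheap items, has total cost in $[G-2,G-1]$, and has slack in $(0,\eta]$.

To count witnesses, apply Lemma 3.2 with $K=0$ to $F=\eta^{-1}\mathbf 1\{y\in J,\ 0<\bar c-a\le\eta\}$, for finitely many intervals $J$ of length $\frac12$. Since $G-\gamma$ is tight, $\Theta_P(\eta\Lambda)$ subsets of the core meet the conditions on cost and slack. By (3), only $O_P(\Lambda m^3e^{-m^\varepsilon/2})$ of them contain an item that is not cheap.

*Regular witnesses.* Let $Q$ flip each cheap item independently with probability $\psi(\tau\rho_i)$, and no other item. On the event $G\le\gamma+y_0$, every witness has $Q$-probability at least $\beta/(\Lambda m)$.

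For a domain $D$, let $z_D(x)$ be the number of cheap free variables of $D$ at which $x$ is 0, and let $\mu_D$ be its mean under $Q$. Call $x$ *regular* if
$$|z_D(x)-\mu_D|\le\mu_D/2+m^\varepsilon$$
for every domain $D\ni x$ that occurs in the search.

Two occurring domains are nested or disjoint. If they have equally many cheap free variables, their traces on the support of $Q$ are thus equal or disjoint. Within a trace, $z_D$ is a sum of independent 0-1 variables with mean $\mu_D$. By Bernstein's inequality, the irregular points have $Q$-probability $O(m^2e^{-m^\varepsilon/5})$.

Hence, whatever the search does, the number of regular witnesses is at least of order $\eta\Lambda$, in probability.

*What a step can discard.* Suppose a witness $x$ lies in a domain $D'$ with $U_1(D')\le B$. Then $x_j=1$ for every cheap free variable $j$ of $D'$. Otherwise we could fill the slack with a fraction of $j$ and get a loss of at most $G-\frac12$.

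Now let a step discard $x$ by removing the value $b$ of variable $i$ from $D$. Let $s'$ be the critical item of $D[x_i=b]$, if there is one. Fixing also $s'$ to its value in $x$ gives such a domain $D'$. Therefore
$$x\text{ is 1 at all cheap free variables of }D,\text{ except possibly }i\text{ and }s'. \tag{10}$$

*Phases.* Consider the first and the last regular witness discarded in one node, say $x$ and $x'$. Let $D$ be the domain just before $x$ is discarded. By (10) and regularity, $\mu_D\le4+2m^\varepsilon$, and hence $z_D(x')\le6+4m^\varepsilon$.

Each cheap variable that is fixed to 0 in between is counted by $z_D(x')$. We end a phase after each such step, and so obtain $O(m^\varepsilon)$ phases.

For the domain before a step, let $\hat x$ be the point that has all cheap free variables at 1, the fixed cheap variables at their values, and all other items unflipped. This point is constant during a phase. By (10), each witness discarded in the phase arises from $\hat x$ by unpacking at most two items.

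The weights of all witnesses lie in an interval of length $\eta$. So at most $1+q$ of them unpack fewer than two items, and at most $q$ unpack a pair $\{i,s'\}$ with a given critical item $s'$. It remains to count the items that occur as $s'$ in such a pair.

*Critical items in a phase.* Classify the cheap items $j$ by the two integers $d=\lfloor\log_2w_j\rfloor$ and $\lfloor2^{d+2}\rho_j/a_j\rfloor$. There are $O(m^\varepsilon\ln m)$ classes.

Suppose four items of one class occur as $s'$. Take the earliest step involving one of them in this role, with witness $x$ and slack $\delta$. The other three are still free. Two of them, $j$ and $j'$, differ from $i$, and by (10) they are packed in $x$.

Since $w_j+w_{j'}>w_{s'}$, we can pack $s'$ and remove the weight $w_{s'}-\delta$ fractionally from $j$ and $j'$. The slack becomes zero, and the cost grows by less than $2^{d+1}2^{-d-2}+\frac12=1$. So $U_1(D[x_i=0,x_{s'}=1])>B$, and the step was not allowed. Hence each class supplies at most three critical items.

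Altogether, a node accounts for $O(m^{2\varepsilon}\ln m)$ regular witnesses. With high probability there are thus at least $\Lambda m^{-1-7\varepsilon}$ nodes. A tree with $T$ choice points has $2T+1$ nodes. After renaming $\varepsilon$, we have

**Theorem 4.3** *For every $\varepsilon>0$, the following holds with high probability. Every search that branches on single variables, and that filters and prunes by $U_3$ or weaker bounds, has at least $n/(\ln n)^{2+\varepsilon}$ choice points.*

Among these searches, branching on the heaviest item with $U_1$ filtering is therefore optimal up to a factor $(\ln n)^{o(1)}$.

### 4.4 Comparison with Published Experiments

Table 2 rescales some averages from Tables 3, 4 and 6 of [9].

| Class | $n$ | $T(U_1)\ln n/n$ | $T(U_2)\ln n/n$ | ratio |
|---|---|---|---|---|
| uncorrelated | 100 | 0.38 | 0.31 | 0.82 |
| uncorrelated | 1000 | 0.50 | 0.41 | 0.83 |
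| uncorrelated | 10 000 | 0.73 | 0.57 | 0.78 |
| weakly correlated | 100 | 2.09 | 1.75 | 0.83 |
| weakly correlated | 1000 | 2.17 | 1.52 | 0.70 |

Table 2: Average numbers of choice points reported in [9], rescaled.

The ratios agree qualitatively with Corollary 3.6, while the rescaled counts for uncorrelated data still drift upwards. These numbers are not a test of Theorem 3.5. They come from integer weights of at most 1000, and convergence in distribution makes no claim about averages.

## 5 Conclusions

We determined the asymptotic law of the number of choice points that relaxed consistency leaves when optimality is proved for two standard classes of random KPs with real coefficients. The results rank three design decisions. With branching in input order, filtering saves a factor of order $n/\ln n$. Branching on the heaviest item saves a further factor of $(\ln n)^{1+o(1)}$, and no choice of variables does essentially better. Replacing $U_1$ by $U_2$ or $U_3$ saves a factor that, for input order, stays bounded in probability but does not tend to one.

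Our analysis does not cover integer coefficients from a fixed range, additional constraints, or a search that starts without the optimal value. Whether the Dembo–Hammer reduction obeys a similar limit law also remains open.
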